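# Simulating Soft Attention Using Hard Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether transformers with average-hard attention can simulate softmax attention. First, we show that they can, layer for layer. Every $L$-layer softmax transformer with temperature $\tau$ is approximated within $\epsilon$, on inputs of length $n$, by an $L$-layer hard-attention transformer with the same masks and no padding. Its size is polynomial in the original size and in the *logarithms* of $n$, $1/\epsilon$, $1/\tau$ and the largest weight. With the known simulation in the other direction, this makes the two models polynomially equivalent at every depth. Second, we give a simulation whose parameters do not depend on $n$, using padding to length $O(n^{1+\delta})$ for any $\delta>0$. Third, we show that an unpadded hard-attention decoder of any depth needs size $(\log n)^{\Omega(1)}$ to approximate one softmax head over a vocabulary of polynomial size.

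## 1 Introduction

Attention (Vaswani et al., 2017) lets each position of a transformer read a weighted average of values held at other positions. In practice, attention is *soft*: every visible position contributes in proportion to the exponential of its score. Much of the theory of transformers is instead about *average-hard* attention, which averages over the positions with the highest score and ignores the rest (Pérez et al., 2019; Merrill et al., 2022; Barceló et al., 2024). Average-hard attention transformers (AHATs) are easier both to program and to analyze. Their value depends on how faithfully they model softmax transformers.

Yang et al. (2024) established one direction. They showed that an AHAT is approximated by a softmax transformer with temperature $\tau$ (a $\tau$-SMAT), once $\tau$ is somewhat smaller than the gap below the top score. Constructions for hard attention therefore carry over to soft attention. This leaves open whether hard attention misses part of what soft attention can do, and whether a limitation of AHATs says anything about softmax. Lin and Barceló (2025) name the unclear relationship between the two models as one of two main limitations of the theory.

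This paper addresses the other direction: *Can hard attention simulate soft attention, and at what cost?*

The obstacle is that a hard head sees only exact ties for the maximum, while a soft head may assign $n$ different weights. Coarse approximation is not enough. One symbol may change an attention output by only $1/n$, and the next layer may amplify that change. We know of three ways around the obstacle, each with a price.

1. **Constant precision.** With a fixed number of bits, the two models coincide (Li and Cotterell, 2025), but neither can then count.
2. **Polynomial padding.** With polynomially many blank tokens, both models capture uniform $\mathsf{TC}^0$ (Merrill and Sabharwal, 2025; London and Kanade, 2025; Svete et al., 2026). The resulting simulation evaluates a circuit with separate gates for all $n^2$ query–key pairs. Passing through massively parallel computation (Sanford et al., 2024) also has quadratic cost.
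3. **Polynomial features.** Fast algorithms for attention replace the exponential by a polynomial, either for bounded scores (Alman and Song, 2023) or in a window below the maximum score (Gupta et al., 2026; Huang and Chen, 2026). Degree $g$ in dimension $d$ takes $\binom{d+g}{g}$ features, which is superpolynomial when both grow.

Here, we give a simulation that needs no padding, allows any dimension and temperature, and depends only polylogarithmically on the length and accuracy. Figure 1 lists the results.

| | Layers | Feed-forward networks | Size of the AHAT | Length |
|---|---|---|---|---|
| §4 | $L$ | deep | $\mathrm{poly}$ | $n$ |
| §5.1 | $O(L)$ | one hidden layer | $\mathrm{poly}$ | $n$ |
| §5.2 | $O(1)$ | one hidden layer | $O(1)$ | $O(n^{1+\delta})$ |
| §6 | any | any | at least $(\log n)^{1/3-o(1)}$ | $n$ |

*Figure 1: Simulating an $L$-layer $\tau$-SMAT by an AHAT. Here $\mathrm{poly}$ is a fixed polynomial in the original size and the logarithms of $n$, $1/\epsilon$, $1/\tau$ and the largest weight. The last two rows concern $\tau$-SMATs of constant size, and the last row is a lower bound for decoders.*

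Our main result (§4) replaces each layer of soft attention by one layer of hard attention. The proof has three steps. We split each score into an integer *level*, which is again an inner product, and a bounded remainder. We then show that the softmax output is determined by a small histogram of levels and residues modulo small primes. Finally, we recover this histogram from hard heads that run in parallel, although none of them knows the maximum score or how many positions it averages.

The first two steps adapt older ideas. Truncating weights and reducing modulo small primes are familiar from threshold circuits (Goldmann et al., 1992; Hofmeister, 1996). Kedlaya and Umans (2011) use small primes to evaluate polynomials. The window below the maximum is that of Gupta et al. (2026).

Our second set of results (§5) gives two variants. One uses only feed-forward networks with a single hidden layer, and characterizes softmax transformers by a discrete programming language. The other is parameter-uniform, as the simulations of Yang et al. (2024) are, and needs only near-linear padding.

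Our last result (§6) shows that polylogarithmic size is necessary for an unpadded decoder, whatever its depth and precision. Section 7 derives the resulting equalities of language classes.

## 2 Preliminaries

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$, and let $\mathbb I[\cdot]$ be the indicator of a condition. Logarithms written $\log$ have base 2. Distances between vectors are in the maximum norm unless marked otherwise. We write $\mathbb F_b$ for the set of multiples of $2^{-b}$ with absolute value less than $2^b$.

### 2.2 Transformers

All arithmetic is exact, and parameters are real numbers.

**Input.** On a string $w_1\cdots w_n$, position $i$ receives $\mathbf x_i=\mathrm{WE}(w_i)+\mathrm{PE}_n(i)\in\mathbb R^d$, the sum of a word embedding and a position embedding (PE). A feed-forward network (FFN) is a ReLU network applied separately at each position. We allow one before the first layer: $\mathbf h_i^{(0)}=\mathbf x_i+\mathrm{FFN}^{(0)}(\mathbf x_i)$.

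**Attention.** A *head* applies three linear maps to the activations to obtain queries $\mathbf q_i\in\mathbb R^{d_k}$, keys $\mathbf k_j\in\mathbb R^{d_k}$ and values $\mathbf v_j\in\mathbb R^d$. Its scores are $s_{ij}=\mathbf q_i\cdot\mathbf k_j$, and its output is $\sum_{j\in M(i)}\alpha_{ij}\mathbf v_j$.

In a $\tau$-SMAT, $\alpha_{ij}$ is proportional to $e^{s_{ij}/\tau}$. In an AHAT, the weights are uniform on the $j\in M(i)$ that maximize $s_{ij}$. An AHAT has *gap* $\gamma$ if, on every input of length $n$, every nonmaximal score is at least $\gamma$ below the maximum of its row.

**Masking.** The *mask* $M(i)$ of a head is $[n]$ (unmasked), $\{j: j\le i\}$ (future-masked) or $\{j:j\ge i\}$ (past-masked). A *decoder* has only future-masked heads.

**Layers and output.** Layer $\ell\in[L]$ applies any number of heads to $\mathbf h^{(\ell-1)}$ and adds their outputs to $\mathbf h_i^{(\ell-1)}$, giving $\mathbf c_i$. It then sets $\mathbf h_i^{(\ell)}=\mathbf c_i+\mathrm{FFN}^{(\ell)}(\mathbf c_i)$. The output at $i$ consists of designated coordinates of $\mathbf h_i^{(L)}$.

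A transformer is *shallow* if each FFN has one hidden layer. Our constructions write every new quantity into unused coordinates, so earlier quantities remain available.

**Definition 1.** The *size* $S$ of a transformer is $d+L$ plus the number of entries in its weight matrices and biases, not counting the embedding tables. It has *scale* $p\ge1$ if all parameters and embedding entries have absolute value at most $2^p$, and

- for a $\tau$-SMAT, $1/\tau\le 2^p$;
- for an AHAT, it has gap $2^{-p}$.

A transformer *approximates* another within $\epsilon\in(0,1)$ if their outputs differ by at most $\epsilon$ at every position of every input of length $n$.

Throughout, $m=S+p+\log n+\log(1/\epsilon)$, where $S$ and $p$ belong to the transformer being simulated. We write $\mathrm{poly}$ for $m^{O(1)}$, with absolute constants. We do not optimize the exponent.

The known direction is due to Yang et al. (2024, §5). We need it with explicit dependence on the size.

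**Proposition 2.** *An AHAT of size $S$ and scale $p$ is approximated within $\epsilon$ by a $\tau$-SMAT with the same parameters and $1/\tau\in O(m^3 2^p)$.*

*Proof.* See Appendix A.2. ∎

### 2.3 Standard Facts

**(F1)** Comparison, iterated addition, multiplication, and division with remainder of binary integers have threshold circuits of constant depth and polynomial size (Hesse et al., 2002).

**(F2)** Given a rational $\theta$ and a positive integer $n$, at most one fraction with denominator at most $n$ is at distance less than $1/(2n^2)$ from $\theta$. If it exists, it can be found in time polynomial in the bit lengths of $\theta$ and $n$ (Schrijver, 1986, §6.1).

**(F3)** For $P\ge k$, any $P$ polynomials of degree at most 2 in $k$ real variables realize at most $(16eP/k)^k$ sign vectors in $\{-,0,+\}^P$ (Warren, 1968; Pollack and Roy, 1993).

## 3 Basic Reductions

This section reduces soft attention to counting. The reductions are used in all three simulations.

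### 3.1 Rounding

Let $T$ be a $\tau$-SMAT, and absorb $1/\tau$ into its query matrices. A *$b$-bit evaluation* of $T$ rounds all parameters, embedding entries and results of affine maps to adjacent multiples of $2^{-b}$. It replaces each coordinate of a head's output by any multiple of $2^{-b}$ within $2^{1-b}$ of the exact softmax average for the current queries, keys and values.

**Lemma 3.** *There is $b_0\in O(S^2(p+\log S)+\log(1/\epsilon))$ such that for all $b\ge b_0$, every $b$-bit evaluation of $T$ keeps its parameters, activations, queries, keys and values in $\mathbb F_b$, and approximates $T$ within $\epsilon$.*

*Proof.* See Appendix A.1. ∎

It remains to handle one head, one value coordinate and one position $i$. We omit the index $i$. We are given $\mathbf q,\mathbf k_j\in\mathbb F_b^{d_k}$ and $v_j\in\mathbb F_b$, with $b\le\mathrm{poly}$, and must approximate

$$y=\frac{\sum_{j\in M}e^{s_j}v_j}{\sum_{j\in M}e^{s_j}},\qquad s_j=\mathbf q\cdot\mathbf k_j.$$

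Set $\Delta=2^{2b}$, $\eta=2^{-2b-4}/n$, and $\nu_j=2^bv_j\in\mathbb Z$.

**Lemma 4.** *Let $\omega_j$ be proportional to $e^{s_j}$, with $\sum_{j\in M}\omega_j\ge1$. If $|\hat\omega_j-\omega_j|\le\eta$ for all $j\in M$, then $\sum_j\hat\omega_j\ge\frac12$ and*

$$\left|\frac{\sum_j\hat\omega_jv_j}{\sum_j\hat\omega_j}-y\right|\le 2^{-b-2}.$$

*Proof.* The first claim follows from $n\eta\le\frac12$. Since $\sum_j\omega_j(v_j-y)=0$, the error equals $|\sum_j(\hat\omega_j-\omega_j)(v_j-y)|/\sum_j\hat\omega_j$. This is at most $2n\eta\,2^{b+1}=2^{-b-2}$. ∎

### 3.2 Levels

We would like to group positions by $\lfloor s_j\rfloor$, but that is not a low-dimensional inner product. Instead, we expand the query into bits and round only on the side of the key.

Write the positive and negative parts of each coordinate of $\mathbf q$ in binary. This gives a vector $\mathbf x\in\{0,1\}^D$, where $D=4bd_k$, and

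$$s_j=\sum_{a=1}^Dx_a\kappa_{ja}.$$

Each $\kappa_{ja}$ is a coordinate of $\mathbf k_j$ times $\pm2^l$, with $-b\le l<b$. It is a multiple of $1/\Delta$, and $|\kappa_{ja}|<\Delta$. Put $\rho_{ja}=\Delta(\kappa_{ja}-\lfloor\kappa_{ja}\rfloor)$. The *level* and *remainder* of $j$ are the integers

$$t_j=\sum_ax_a\lfloor\kappa_{ja}\rfloor,\qquad r_j=\sum_ax_a\rho_{ja}.$$

They satisfy

$$s_j=t_j+r_j/\Delta,\qquad 0\le r_j/\Delta\le D,\qquad |t_j|\le D\Delta.$$

Both are linear in $\mathbf x$, with coefficients that position $j$ can compute without knowing the query.

Let $t^*=\max_{j\in M}t_j$ and $J_u=\{j\in M:t_j=t^*-u\}$. With $K=D+\lceil\ln(1/\eta)\rceil$, we call $J_0\cup\dots\cup J_{K-1}$ the *window*.

Let $E(z)=\sum_{l=0}^gz^l/l!$, where $g=10K$. The polynomial

$$P_u(r)=g!\,\Delta^g\,E(r/\Delta-u)$$

has integer coefficients. Define the integers

$$X=\sum_{u=0}^{K-1}\sum_{j\in J_u}P_u(r_j)\,\nu_j,\qquad Y=\sum_{u=0}^{K-1}\sum_{j\in J_u}P_u(r_j),$$

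and let $Z=n\,g!\,\Delta^{g+1}4^D$. Note that $K$ and $\log Z$ are at most $\mathrm{poly}$.

**Lemma 5.** *We have $|X|\le Z$, $0<Y\le Z$, and $\bigl|2^{-b}\lfloor X/Y\rfloor-y\bigr|\le2^{1-b}$.*

*Proof.* Let $\omega_j=e^{s_j-t^*}$. Any $j\in J_0$ has $\omega_j\ge1$. Outside the window, $\omega_j\le e^{D-K}\le\eta$, and we set $\hat\omega_j=0$.

For $j\in J_u$ with $u<K$, set $\hat\omega_j=E(r_j/\Delta-u)$. The argument lies in $[-K,K]$, so Taylor's theorem gives

$$|\hat\omega_j-\omega_j|\le\frac{e^KK^{g+1}}{(g+1)!}\le e^K(e/10)^{10K}\le e^{-K}\le\eta.$$

By Lemma 4, $Y>0$ and $|2^{-b}X/Y-y|\le2^{-b-2}$. Taking the floor adds at most $2^{-b}$. The bounds by $Z$ follow from $|\hat\omega_j|\le e^D+1\le4^D$ and $|\nu_j|<\Delta$. ∎

### 3.3 Labels

Expanding $P_u(r_j)$ as a polynomial in $\mathbf x$ would give exponentially many monomials. We avoid this by working modulo small primes, where $r_j$ takes few values.

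Let $\mathcal P$ consist of the first $\lceil\log(2n^2Z)\rceil+1$ primes that are at least $K$. Their product $\Pi$ exceeds $2n^2Z$. Since the $k$-th prime is $O(k\log k)$, every $\pi\in\mathcal P$ is at most $\mathrm{poly}$.

For $\pi\in\mathcal P$, the *$\pi$-label* $\lambda_j$ of position $j$ is the integer whose three digits in base $D\pi$ are

$$\lambda_j^{(1)}=\sum_ax_a(\lfloor\kappa_{ja}\rfloor\bmod\pi),\quad \lambda_j^{(2)}=\sum_ax_a(\rho_{ja}\bmod\pi),\quad\lambda_j^{(3)}=\nu_j\bmod\pi.$$

The sums are taken over the integers and are not reduced. Labels have three properties:

- There are only $\Lambda=(D\pi)^3\le\mathrm{poly}$ possible labels.
- The label is an affine function of $\mathbf x$, with integer coefficients determined by $\mathbf k_j$ and $v_j$.
- Its digits are congruent modulo $\pi$ to $t_j$, $r_j$ and $\nu_j$, respectively.

The *histogram* consists of the $\mathrm{poly}$ many counts

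$$H(\pi,u,\lambda)=\bigl|\{j\in J_u: j\text{ has }\pi\text{-label }\lambda\}\bigr|\qquad(\pi\in\mathcal P,\ 0\le u<K,\ 0\le\lambda<\Lambda).$$

**Lemma 6.** *There are integer vectors $\xi,\zeta$ with entries in $[0,\Pi)$, depending only on $b$, $d_k$ and $n$, such that*

$$X\equiv\xi\cdot H\quad\text{and}\quad Y\equiv\zeta\cdot H\pmod\Pi.$$

*Proof.* By the Chinese remainder theorem, choose $e_\pi$ congruent to 1 modulo $\pi$ and to 0 modulo the other primes in $\mathcal P$. Define

$$\zeta(\pi,u,\lambda)=e_\pi P_u(\lambda^{(2)})\bmod\Pi,\qquad\xi(\pi,u,\lambda)=e_\pi P_u(\lambda^{(2)})\lambda^{(3)}\bmod\Pi.$$

Modulo a given $\pi$, only the terms for that prime survive. Hence

$$\xi\cdot H\equiv\sum_{u<K}\sum_{j\in J_u}P_u(\lambda_j^{(2)})\lambda_j^{(3)}\equiv X\pmod\pi,$$

because $P_u$ has integer coefficients. This holds for all $\pi\in\mathcal P$, so it holds modulo $\Pi$. The argument for $Y$ is the same. ∎

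## 4 Layer-for-Layer Simulation

It would be natural to find $t^*$ in one layer and count in later layers, as we do in §5.1. Here we do everything in a single layer. Since heads return averages, they will give us the histogram only up to an unknown factor. We then show that this suffices.

### 4.1 Reading Averages

**Lemma 7.** *Let $f$ be a polynomial-time function with integer outputs. Suppose its input consists of $\mathrm{poly}$ many fractions, each with denominator at most $n$ and absolute value at most $2^{\mathrm{poly}}$. Then an FFN with $\mathrm{poly}$ parameters, each of absolute value at most $2^{\mathrm{poly}}$, computes $f$ exactly when the fractions are supplied as real numbers.*

*Proof.* Shift an input $z$ by an integer so that it lies in $[0,2^h)$, with $h\le\mathrm{poly}$. Let $k=\lceil\log(2n^2)\rceil$. For $l=h-1,\dots,-k$, extract the bit $\mathbb I[z-2^l\ge0]$, and subtract $2^l$ times that bit from $z$.

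Each tested number $z'=z-2^l$ has denominator at most $G=n2^k$. It is therefore either nonnegative or at most $-1/G$, and

$$\mathbb I[z'\ge0]=\mathrm{ReLU}(Gz'+1)-\mathrm{ReLU}(Gz').\tag{1}$$

The bits approximate the input with error less than $1/(2n^2)$, so (F2) recovers the exact fraction. Thus $f$ is computed from the bits by a Boolean circuit of size $\mathrm{poly}$. Each gate is an instance of (1) with $G=1$, and a final linear map converts bits to integers. ∎

### 4.2 The Normalized Histogram

Let $n'\in[n]$ be the number of positions in the window.

**Lemma 8.** *There are $\mathrm{poly}$ many average-hard heads, each with mask $M$ and dimension $\mathrm{poly}$, with the following properties. Their queries are integer vectors computable in polynomial time from $\mathbf q$. Their keys and values are integer vectors computable in polynomial time from $(\mathbf k_j,v_j)$. From their outputs and $\mathbf q$, the vector $H/n'$ is computable exactly in polynomial time.*

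*Proof.* Any polynomial of degree at most 4 in $\mathbf x$, with integer coefficients known at $j$, can be used as a score. The query lists the at most $(D+1)^4$ monomials, and the key lists the coefficients.

In every head, we let the value list the coefficients of $t_j$, $\lambda_j$ and $\lambda_j^2$ as polynomials in $\mathbf x$. By linearity, the head's output and $\mathbf x$ then give the averages of these three quantities over the maximizing positions.

Fix $\pi\in\mathcal P$, and let $C=3\Lambda^2(D\Delta+K)$.

**Step 1: Locate each label.** For each label $\alpha$, use a head with score

$$t_j-C(\lambda_j-\alpha)^2.$$

Suppose $\alpha$ occurs in $M$, and let $t(\alpha)$ be the highest level at which it occurs. Since $C>2D\Delta$, the maximizers are exactly the positions with label $\alpha$ and level $t(\alpha)$. Call this set $I_\alpha$.

The average of $(\lambda_j-\alpha)^2$ over the maximizers is zero if and only if $\alpha$ occurs. In that case the average of $t_j$ is $t(\alpha)$. So these heads reveal which labels occur, all the $t(\alpha)$, and their maximum $t^*$.

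Positions with the same label have levels congruent modulo $\pi$, and $\pi\ge K$. A position with label $\alpha$ that is not in $I_\alpha$ thus has level at most $t^*-K$, and lies outside the window. Consequently, for $0\le u<K$,

$$H(\pi,u,\alpha)=\begin{cases}|I_\alpha|&\text{if }\alpha\text{ occurs and }u=t^*-t(\alpha),\\0&\text{otherwise.}\end{cases}\tag{2}$$

**Step 2: Compare labels.** For each ordered pair of labels $\alpha\ne\beta$ and each $u\in\{0,\dots,K-1\}$, use a head with score

$$(\beta-\alpha)^2t_j+u(\beta-\alpha)(\lambda_j-\alpha)-C(\lambda_j-\alpha)^2(\lambda_j-\beta)^2.$$

These heads do not depend on the outputs of Step 1, so they run in the same layer.

The first two terms together have absolute value at most $C/3$. If $\alpha$ or $\beta$ occurs, no position with a third label is a maximizer. A position with label $\alpha$ scores $(\beta-\alpha)^2t_j$, and a position with label $\beta$ scores $(\beta-\alpha)^2(t_j+u)$.

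If both labels occur and $u=t(\alpha)-t(\beta)$, the maximizers are therefore $I_\alpha\cup I_\beta$. Their average label is

$$\bar\lambda=\frac{\alpha|I_\alpha|+\beta|I_\beta|}{|I_\alpha|+|I_\beta|},\qquad\text{so}\qquad\frac{|I_\beta|}{|I_\alpha|}=\frac{\bar\lambda-\alpha}{\beta-\bar\lambda}.$$

**Step 3: Normalize.** Choose $\alpha$ with $t(\alpha)=t^*$. For each other occurring label $\beta$ with $t^*-t(\beta)<K$, read $|I_\beta|/|I_\alpha|$ from the head with $u=t^*-t(\beta)$. By (2), this gives $H(\pi,\cdot,\cdot)/|I_\alpha|$. The entries of $H(\pi,\cdot,\cdot)$ sum to $n'$, so normalizing to sum 1 gives $H(\pi,\cdot,\cdot)/n'$.

We used at most $\Lambda+\Lambda^2K$ heads for each prime. ∎

### 4.3 The Simulation

**Theorem 9.** *Let $T$ be a $\tau$-SMAT with $L$ layers, size $S$ and scale $p$. For every $n$ and $\epsilon$, there is an AHAT $T'$ with $L$ layers that approximates $T$ within $\epsilon$ on inputs of length $n$, and whose size and scale are*

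$$\bigl(S+p+\log n+\log(1/\epsilon)\bigr)^{O(1)}.$$

*Each layer of $T'$ uses the same masks as the corresponding layer of $T$. All scores of $T'$ are integers. If $T$ has no PE, neither does $T'$.*

*Proof.* Take $b=b_0$ from Lemma 3. The AHAT carries out a $b$-bit evaluation of $T$, storing numbers in binary. Its word and position embeddings hold the bits of the rounded embeddings of $T$, in disjoint coordinates. For each head and value coordinate in layer $\ell$ of $T$, layer $\ell$ of $T'$ contains the heads of Lemma 8.

We show that $X/Y$ is computable in polynomial time from $H/n'$. By Lemma 6, $\xi\cdot H=a\Pi+X$ for some integer $a$. We can compute the rational number

$$\theta=\frac{\xi\cdot(H/n')}{\Pi}=\frac a{n'}+\frac X{n'\Pi}.$$

The last term has absolute value at most $Z/\Pi<1/(2n^2)$. So (F2) finds the number $a/n'$, even though $n'$ is unknown. Then $X/n'=\Pi(\theta-a/n')$. We obtain $Y/n'$ in the same way, and $n'$ cancels in the quotient. By Lemma 5, $2^{-b}\lfloor X/Y\rfloor$ is an admissible head output in a $b$-bit evaluation.

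The FFN of layer $\ell$ computes these outputs, evaluates the rest of layer $\ell$ of $T$, and prepares the queries, keys and values for layer $\ell+1$. Its inputs are bits and averages of at most $n$ integers. Lemma 7 therefore applies, with the rounded parameters of $T$ and the vectors $\xi,\zeta$ supplied as constants.

The input FFN prepares the first layer. The last FFN writes the output, using a factor $2^{-b}$ in its final linear map. Lemma 3 bounds the error, and integer scores have gap 1. ∎

## 5 Shallow and Parameter-Uniform Simulations

### 5.1 Counting Programs

The FFNs in Theorem 9 are deep. We now make them shallow, at the cost of a constant factor in the number of layers. The simulation passes through a language with no real numbers, exponentials or averages.

**Definition 10.** A *counting program* for length $n$ keeps the same list of Boolean registers at every position $i$. Each initial register is a function of $w_i$ alone or of $i$ alone. In each *round*, the program defines new registers from earlier ones by any number of the following operations:

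1. a threshold gate with integer weights, applied to registers at $i$;
2. the binary expansion of $\max_{j\in M(i)}\mathbf a_i\cdot\mathbf b_j$;
3. the binary expansion of $|\{j\in M(i):\mathbf a_i\cdot\mathbf b_j=0\}|$.

Here $M$ is a mask, and $\mathbf a_i,\mathbf b_j$ are integer vectors stored in binary in specified registers. The *size* of the program is the number of registers plus the bit length of its list of operations.

**Theorem 11.**

*(a) A shallow $\tau$-SMAT with $L\ge1$ layers is approximated within $\epsilon$ by a counting program with $O(L)$ rounds and size $\mathrm{poly}$, whose output is read in binary.*

*(b) A counting program with $R$ rounds and size $S$ is simulated exactly by a shallow AHAT with $O(R)$ layers, gap $1/n$, and size and scale $(S+\log n)^{O(1)}$.*

*Neither translation introduces a new kind of mask.*

*Proof.* (a) We perform a $b$-bit evaluation. By (F1), the position-wise work for one layer takes $O(1)$ rounds. This includes computing $\mathbf x$ and the coefficients of the levels and labels. Operation 2 gives $t^*$.

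Since $|\lambda_j-\lambda|<\Lambda$, position $j\in M(i)$ is counted in $H(\pi,u,\lambda)$ if and only if

$$\Lambda(t_j-t^*+u)+\lambda_j-\lambda=0.$$

The left side is the inner product of $(\mathbf x,t^*,1)$ with an integer vector known at $j$. So one round of operation 3 gives all of $H$. As $|X|,Y<\Pi/2$, Lemma 6 and (F1) give $X$, $Y$ and $\lfloor X/Y\rfloor$ in $O(1)$ further rounds. Lemmas 3 and 5 bound the error.

(b) The embeddings supply the initial registers, the constant 1 and the bits of the position. Equation (1) with $G=1$ implements operation 1. Hence the arithmetic of (F1) takes $O(1)$ layers.

For operation 2, use the score $n(\mathbf a_i\cdot\mathbf b_j)+j$. Its maximizer is unique and also maximizes $\mathbf a_i\cdot\mathbf b_j$. Copy the bits of $\mathbf b_j$ from that position, and compute the inner product at $i$.

For operation 3, we combine the counting device of Weiss et al. (2021) with the lookup of Barceló et al. (2024). Suppose the operation is unmasked or future-masked. Let $c$ be the number of $j\in M(i)\setminus\{1\}$ with $\mathbf a_i\cdot\mathbf b_j=0$.

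Use the query $\mathbf a_i\otimes\mathbf a_i$ and the key $-\mathbb I[j\ne1]\,\mathbf b_j\otimes\mathbf b_j$. Position 1 scores 0, and every other position scores $-(\mathbf a_i\cdot\mathbf b_j)^2$. With values $\mathbb I[j=1]$, the output is $z=1/(c+1)$. In the next layer, use the score

$$2j-zj^2=(c+1)-z(j-c-1)^2.$$

Its unique maximizer is $j=c+1\in M(i)$, with gap at least $1/n$. Copying the bits of $j$ gives $c$ in binary. Finally, copy $\mathbf b_1$ using the score $-j$, and add $\mathbb I[\mathbf a_i\cdot\mathbf b_1=0]$.

For past masking, number the positions from the right. ∎

### 5.2 Fixed Parameters

Following Yang et al. (2024), a transformer is *parameter-uniform* if the same parameters and word embedding serve for all $n$. Only the PE and the temperature may depend on $n$. For such a transformer, scale $O(\log n)$ means that the PE and the inverse temperature, or inverse gap, are polynomially bounded.

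**Theorem 12.** *Let $T$ be a parameter-uniform $\tau$-SMAT of scale $O(\log n)$, and let $c,\delta>0$. There are a length $N(n)\in O(n^{1+\delta})$ and a shallow parameter-uniform AHAT $T'$ of scale $O(\log n)$ with the following property. For every string of length $n\ge2$, if blanks are appended up to length $N(n)$, then the first $n$ outputs of $T'$ are within $n^{-c}$ of the outputs of $T$ on the unpadded string.*

*Proof.* See Appendix B. ∎

The idea is to expand the query in a base near $n^{\delta/4}$ in place of base 2. Levels then have constant dimension, and a Taylor polynomial of constant degree suffices within each level. One blank token handles each pair of a query and a level. The AHAT uses unmasked heads in addition to the masks of $T$.

## 6 A Lower Bound

Could an unpadded AHAT of constant size always suffice? We show that it cannot for decoders, if the vocabulary may have polynomial size.

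Let $\Sigma_n$ be the set of triples $(q,k,v)$ of fractions in $[0,1]$ with denominators at most $n$. Let $T_0$ be the decoder with one head, temperature 1 and no PE that embeds a token as $(q,k,v,0)$ and outputs

$$y_i=\frac{\sum_{j\le i}e^{q_ik_j}v_j}{\sum_{j\le i}e^{q_ik_j}}.$$

**Theorem 13.** *Every AHAT decoder that approximates $T_0$ within $n^{-4}$ on $\Sigma_n^n$ has size $\Omega\bigl((\log n/\log\log n)^{1/3}\bigr)$. This holds for any number of layers and for arbitrary real parameters, embeddings and gaps.*

By Theorem 9, the least size of such a decoder is therefore $(\log n)^{\Theta(1)}$. The proof combines Miltersen's (1995) pigeonhole argument for polynomial evaluation with region counting in the style of Bartlett et al. (1998). Region counting is needed because a single real activation could encode the whole input.

*Proof.* Let the decoder have size $S$. Put $r=12S^2$ and $Q=r^{S+1}$. It suffices to derive a contradiction from

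$$(4Qr)^r\le n,\tag{3}$$

since the failure of (3) gives $S^3\log(2S)\in\Omega(\log n)$. Note that (3) implies $n\ge44$.

For $\mathbf v\in\{0,\frac1n,\dots,\frac{n-1}n\}^r$ and $q\in\{\frac1Q,\frac2Q,\dots,1\}$, form an input from three parts:

- a prefix of $n-r-1$ copies of $(0,0,0)$;
- the *data* tokens $(0,j/r,v_j)$ for $j=0,\dots,r-1$;
- the final token $(q,0,0)$.

With $z=e^{q/r}$, the last output of $T_0$ is

$$y(\mathbf v,q)=\frac{\sum_jv_jz^j}{n-r+\sum_jz^j}.\tag{4}$$

By future masking, the AHAT's activations on the prefix depend on neither $\mathbf v$ nor $q$. Its activations on the data do not depend on $q$.

**Step 1: Many queries read the same positions.** For each head $h$, in any layer, let $I_h$ be the set of data positions that receive the highest score *among data positions* from position $n$.

Fix $\mathbf v$. The set $I_h$ consists of all data positions whose keys lie in the affine hull of some $d_k+1$ or fewer data keys. So it has at most $r^{d_k+1}$ possible values as $q$ varies. The tuple $(I_h)_h$ thus has at most $r^S$ values. Hence there is a set $A$ of $r$ choices of $q$ that share the same tuple.

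For $q\in A$, the output of head $h$ at position $n$ is unchanged if we replace the data by $|I_h|$ copies of the mean key and mean value over $I_h$. Collect these means, for all heads, in a vector $\theta\in\mathbb R^S$, padding with zeros. The $r$ outputs for $q\in A$ then depend on $\mathbf v$ only through $\theta$ and the *type* $(A,(|I_h|)_h)$. By (3), there are at most $Q^rr^S\le n^2$ types.

**Step 2: The outputs lie in few subspaces.** Fix a type, and let $\theta$ range over $\mathbb R^S$. Go through the heads and ReLU units in order. We maintain a partition of $\mathbb R^S$ such that, on each part, all activations so far at position $n$ are affine in $\theta$, for all $q\in A$.

On one part, the scores of the next head have degree at most 2 in $\theta$. The signs of at most $rn^2\le n^3$ score differences determine its maximizers for all $q\in A$. Once these are fixed, its output is affine. A ReLU unit needs only $r$ signs.

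By (F3), each head or unit multiplies the number of parts by at most $(16en^3)^S\le n^{4S}$. There are at most $S$ heads and units. So the vectors of $r$ outputs lie in a union of at most $n^{4S^2}$ affine subspaces of $\mathbb R^r$, each of dimension at most $S$.

**Step 3: The outputs are separated.** Let $\mathbf v\ne\mathbf v'$ have the same type. The polynomial $f(z)=\sum_j(v_j-v'_j)z^j$ has degree less than $r$ and a coefficient of absolute value at least $1/n$.

The $r$ nodes $e^{q/r}$, for $q\in A$, lie in $[1,e]$ and are at least $1/(Qr)$ apart. Each Lagrange basis polynomial for these nodes has coefficients of absolute value at most $(4Qr)^{r-1}$. By (3), $|f|\ge n^{-2}$ at some node.

The denominator in (4) is at most $3n$ and does not depend on $\mathbf v$. So the true output vectors differ by at least $1/(3n^3)$, and the AHAT's output vectors differ by at least $n^{-4}$.

**Step 4: Count.** The AHAT's output vectors lie in $[-1,2]^r$. By comparing volumes of balls inside a subspace, each subspace from Step 2 contains the output vectors of at most $(1+6n^4)^S\le n^{5S}$ vectors $\mathbf v$ of the given type. Counting all $\mathbf v$ gives

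$$n^{12S^2}=n^r\le n^2\cdot n^{4S^2}\cdot n^{5S}\le n^{11S^2},$$

a contradiction. ∎

## 7 Some Applications

**Language classes.** A family of transformers, one for each length and with scale $p(n)$, *recognizes* a language if its last output is at least $2^{-p(n)}$ on members and at most $-2^{-p(n)}$ on nonmembers. A counting program answers in a designated register at the last position.

Let $\mathcal B$ be a class of growth bounds that contains $\log n$ and is closed under sums and products, such as $(\log n)^{O(1)}$ or $n^{o(1)}$. A family is *$\mathcal B$-bounded* if its size, and its scale where applicable, are bounded by a member of $\mathcal B$.

**Corollary 14.**

*(a) For every $L$, $\mathcal B$-bounded $L$-layer $\tau$-SMATs and $\mathcal B$-bounded $L$-layer AHATs recognize the same languages.*

*(b) With constantly many layers or rounds, $\mathcal B$-bounded shallow $\tau$-SMATs, shallow AHATs and counting programs all recognize the same languages.*

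*Both statements also hold if only future masking is allowed, or if no masking is allowed.*

*Proof.* Take $\epsilon=2^{-p-1}$. Part (a) follows from Theorem 9 and Proposition 2. For part (b), Theorem 11(a), Theorem 11(b) and Proposition 2 form a cycle of simulations. ∎

**Lower bounds.** A language requires $S+p\ge n^{\Omega(1)}$ for $L$-layer $\tau$-SMATs if and only if it does for $L$-layer AHATs. To prove such a bound for softmax attention, one may assume hard attention with integer scores. No layers are lost, so a separation between polylogarithmic cost at depth $L+1$ and polynomial cost at depth $L$ also transfers in both directions.

**Amount of padding.** Define the *padding exponent* of a language as the infimum of the $\kappa\ge1$ such that a parameter-uniform transformer of scale $O(\log n)$ recognizes it on inputs padded to length $O(n^\kappa)$. By Theorem 12 and Proposition 2, every language has the same padding exponent under soft and hard attention. (One more copy operation moves the answer to the last position.) The equivalences through $\mathsf{TC}^0$ do not control this exponent.

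**Other components.** The proofs of Lemma 3 and Theorem 9 use three properties of a position-wise stage. It increases the bound on the activations by a factor of at most $2^{\mathrm{poly}}$, it is $2^{\mathrm{poly}}$-Lipschitz, and it can be evaluated to $b$ bits in polynomial time. Theorem 9 therefore also covers softmax transformers with layer normalization whose stabilizing constant is at least $2^{-p}$. It covers rotary embeddings too, if the PE of $T'$ supplies the sines and cosines.

## 8 Conclusion

*Can hard attention simulate soft attention, and at what cost?* It can, with the same number of attention layers and polynomial overhead in size, precision and $\log n$. At this resolution, average-hard attention is a faithful model of softmax attention, for limitations as well as for constructions. The overhead cannot be removed in general for decoders, but it can be traded for near-linear padding.

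Two questions remain open. We have not determined the best exponent in Theorem 9, and ours is far too large for practical use. Also, Theorem 13 uses a growing vocabulary. We do not know whether, over a fixed alphabet and with no padding, parameter-uniform $\tau$-SMATs and AHATs of scale $O(\log n)$ recognize the same languages.

## A Error Propagation

### A.1 Proof of Lemma 3

View $T$ as a composition of $O(S)$ stages, each acting on all numbers computed so far at all positions. A stage is a position-wise affine map, a position-wise ReLU, or a head taking queries, keys and values to outputs.

An affine stage has $O(S)$ terms per coordinate, with coefficients of absolute value at most $2^{2p}+1$. A head forms convex combinations. So in both the exact and the $b$-bit evaluation, each stage multiplies a bound of at least 1 on the numbers by $O(S2^{2p})$. All parameters and computed numbers are thus bounded by some $R\in2^{O(S(p+\log S))}$, independent of $b$.

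The derivative of the softmax weight $\alpha_j$ in a direction $\mathbf u$ is $\alpha_j(u_j-\sum_k\alpha_ku_k)$. Integrating along a segment gives

$$\|\operatorname{softmax}\mathbf s-\operatorname{softmax}\mathbf s'\|_1\le2\|\mathbf s-\mathbf s'\|_\infty.\tag{5}$$

Hence there is $A=(SR)^{O(1)}$ such that every stage is $A$-Lipschitz on inputs bounded by $R$, and rounding within a stage adds error at most $A2^{-b}$. The final error is at most

$$(2A)^{O(S)}2^{-b}=2^{O(S^2(p+\log S))-b}.$$

For a suitable $b_0$ of the stated order and every $b\ge b_0$, this is at most $\epsilon$, and $R<2^b$. ∎

### A.2 Proof of Proposition 2

Let $\beta=1/\tau\ge1$ and $\gamma=2^{-p}$. This time, do not absorb $\beta$ into the queries. The bound $R$ above then holds for both transformers, independently of $\beta$.

If $\mathbf s$ has gap $\gamma$, then $\operatorname{softmax}(\beta\mathbf s)$ puts total weight at most $ne^{-\beta\gamma}$ on nonmaximal positions, and equal weights on the maximal ones. Its $\ell_1$ distance from the average-hard weights is at most $2ne^{-\beta\gamma}$.

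Apply this to the scores of the AHAT, and use (5) for the difference between the scores of the two transformers. Each stage turns an error $\varepsilon$ into an error of at most $A\beta(\varepsilon+ne^{-\beta\gamma})$, where $\log A\in O(m^2)$. The final error is at most

$$(2A\beta)^{O(S)}\,n\,e^{-\beta\gamma}.$$

For $\beta=Cm^32^p$, the natural logarithm of this bound is at most $O(m^3+m\log C)-Cm^3$. A large enough absolute constant $C$ makes the error at most $\epsilon$. ∎

## B Proofs for Fixed Parameters

### B.1 Word Operations

Number the positions $0,\dots,N-1$, and let $B\ge2$ be an integer with $B^2\le N\le B^{O(1)}$. A *word* is an integer of absolute value $B^{O(1)}$ stored in one coordinate. All hidden exponents are constants. The PE may hold constantly many tables with entries of absolute value $B^{O(1)}$.

**Lemma 15.** *Each operation below can be performed at all positions by constantly many shallow AHAT layers, with gap $1/N$ and parameters independent of $B$ and $N$.*

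*(a) Copying a coordinate from the position whose index is a given word.*

*(b) Adding or multiplying two words, or dividing by a positive word and rounding toward zero.*

*(c) Computing, for constant-length vectors of words $\mathbf a_i,\mathbf b_j$ and words $v_j$,*

$$\max_{j\in A\cap M(i)}\mathbf a_i\cdot\mathbf b_j\qquad\text{and}\qquad\sum_{j\in A\cap M(i),\ \mathbf a_i\cdot\mathbf b_j=0}v_j.$$

*Here $A$ is a fixed set of at most $N/B$ positions, containing neither $0$ nor $N-1$.*

*Where an operation is undefined, it returns an unspecified word.*

*Proof.* For $y>0$, the score

$$2xj-yj^2=x^2/y-y(j-x/y)^2\tag{6}$$

selects the position nearest to $x/y$. For words $x$ and $y\ge1$, apply (6) to the pair $(2x-y+1,\,2y)$. The ratio of this pair is at distance less than $\frac12$ from $\lfloor x/y\rfloor$. So the maximizer is always unique, and it is $\lfloor x/y\rfloor$ whenever that is a position. Call this *short division*. We replace any divisor $y$ by $\max(y,1)$, so that it is always defined.

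(a) Use short division with $y=1$.

(b) Addition is linear. For the other operations, split words into positive and negative parts with ReLUs, and treat the parts separately.

If $0\le x<B^{l+1}$, short division by $B^l$ selects the position $j$ equal to the leading base-$B$ digit of $x$. Read $j$ and $jB^l$ from the PE, subtract the latter from $x$, and repeat. This extracts the constantly many digits.

For digits $x_1,x_2$, look up $x_1B$ at position $x_1$. Then look up $x_1x_2B^l$ at position $x_1B+x_2<N$. Summing such terms gives products of words. Long division in base $B$ takes constantly many short divisions, products and subtractions.

(c) For the maximum, use the score $N(\mathbf a_i\cdot\mathbf b_j)+j+G\,\mathbb I[j\in A]$. The last term is a PE entry, with $G$ larger than the range of the other terms. The maximizer is unique. Copy its $\mathbf b_j$ and apply (b).

For the sum, splitting by sign and digit lets us assume $0\le v_j<B$. The desired sum $a$ is then less than $N$. Let $c$ be its number of terms.

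Let the *anchor* be position $0$, or position $N-1$ under past masking. Give score $-(\mathbf a_i\cdot\mathbf b_j)^2$ to $j\in A$, score $0$ to the anchor, and score $-1$ to all other positions. The required queries and keys are computed by (b). Use as values $v_j\mathbb I[j\in A]$ and the indicator of the anchor.

The head returns $x=a/(c+1)$ and $y=1/(c+1)$. Now (6) selects position $a$ with gap at least $1/N$, and we copy its index. All other scores in this proof are integers. ∎

### B.2 Proof of Theorem 12

**Parameters.** For $\epsilon=n^{-c}$, Lemma 3 gives $b_0\in O(\log n)$. Choose a constant integer $h\ge1$ with $h\log(n^{\delta/4})\ge b_0$ for all $n\ge2$. Let $D=4hd_k$, where $d_k$ is the largest key dimension of $T$. Let $B$ be the least power of 2 that is at least $\max(D^2,n^{\delta/4})$, and put $b=h\log B$. Define $\Delta$, $\eta$ and $\nu_j$ as in §3.1. Then $\Delta$ and $1/\eta$ are $B^{O(1)}$.

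**Levels.** Fix a head, a value coordinate and a query. Expanding the query in base $B$ gives $s_j=\sum_{a=1}^Dx_a\kappa_{ja}$, with digits $0\le x_a<B$ and with each $\Delta\kappa_{ja}$ a word known at $j$. Define

$$t_j=\sum_ax_a\lfloor B^2\kappa_{ja}\rfloor,\qquad z_j=s_j-t_j/B^2.$$

Then $0\le z_j\le D/B\le B^{-1/2}$. Both $t_j$ and $\Delta z_j$ are linear in $\mathbf x$, with word coefficients known at $j$.

Define $t^*$ and $J_u$ as before. For $j\in J_u$, let

$$\omega_j=e^{s_j-t^*/B^2}=e^{-u/B^2}e^{z_j}.$$

These weights sum to at least 1. Put $K=\lceil B^2(1+\ln(1/\eta))\rceil$. For $u\ge K$ we have $\omega_j\le\eta$, and we set $\hat\omega_j=0$.

For $u<K$, let $E$ be the Taylor polynomial of the exponential of degree $g$, and set

$$\mu_u=\lfloor B^ge^{-u/B^2}\rfloor,\qquad\hat\omega_j=B^{-g}\mu_uE(z_j).$$

The error is at most $3B^{-g}+3B^{-(g+1)/2}$, which is at most $\eta$ for a large enough *constant* $g$. Define

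$$X_u=\mu_u\sum_{j\in J_u}g!\,\Delta^gE(z_j)\,\nu_j,\qquad Y_u=\mu_u\sum_{j\in J_u}g!\,\Delta^gE(z_j).$$

By Lemma 4, rounding $\sum_{u<K}X_u/\sum_{u<K}Y_u$ toward zero and multiplying by $2^{-b}$ gives an admissible head output. Each summand in $X_u$ and $Y_u$ is a polynomial in $\mathbf x$ with constantly many monomials, whose coefficients are words computable at $j$.

**Layout.** Let $N=nKB$. Then $N\in O(nB^3\log n)\subseteq O(n^{1+\delta})$ and $B^2\le N\le B^{O(1)}$.

Divide the positions into $n$ consecutive blocks of length $KB$. The middle position of block $i$ is its *source*. It stores $2^b$ times the activations at position $i$ in a $b$-bit evaluation of $T$.

For a given head, the $K$ positions just to the right of a source are its *workers*. If the head is past-masked, we use the $K$ positions just to the left. Under the head's mask, a worker of block $i$ sees the source of block $j$ exactly when $j\in M(i)$. Since $B\ge16$, the set of sources and the set of workers each qualify as $A$ in Lemma 15(c).

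**Simulation.** The PE supplies the layout, the numbers $\mu_u$, and the rounded parameters and embeddings of $T$ as words. The word embedding is one-hot. Each source first copies its input symbol. Position-wise steps are then done at the sources, using ReLUs and Lemma 15(b). Each head and value coordinate takes four steps:

1. Worker $u\in\{0,\dots,K-1\}$ of block $i$ copies $\mathbf x$ from its source, and finds $t^*$ by a maximum over the sources.
2. For each monomial, it sums the corresponding coefficients over the sources with $t_j-t^*+u=0$.
3. It evaluates the resulting polynomials at $\mathbf x$ and multiplies by $\mu_u$, obtaining $X_u$ and $Y_u$.
4. The source of block $i$ sums $X_u$ and $Y_u$ over the workers whose block index equals $i$, using unmasked heads, and divides.

At the end, position $i$ of the original input copies the result from its source. It multiplies by $2^{-b}$ by splitting the result into digits and looking up $jB^l2^{-b}$ for each digit $j$ in place $l$.

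Altogether we use constantly many operations from Lemma 15, so the parameters do not depend on $n$. The PE and the inverse gap are $n^{O(1)}$, and Lemma 3 bounds the error by $n^{-c}$. ∎
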